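# The optimal misclassification probability of Gaussian curves as a function of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Domain selection for functional classifiers searches over subsets of the argument range for a small error rate. We ask what the optimal error rate can look like as a function of the domain, and what this function reveals about the two Gaussian groups. For infinitely differentiable curves almost anything is possible. Every monotone semicontinuous function occurs, on all domains simultaneously, after an explicit and arbitrarily small perturbation that cannot be omitted. This gives an exact description of the possible families of domains with perfect classification. Curves of Brownian roughness behave differently. Every smooth error surface with nonzero slopes of the right sign still occurs on intervals, but it determines the model: up to rescaling of the curves, it comes from exactly one or exactly two pairs of mean difference and covariance. We decide between the two cases, reconstruct the models, and show that on domains with gaps the error obeys a universal differential equation.

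**Key words and phrases:** Classification; domain selection; functional data; inverse problem; partial correlation; perfect classification.

## 1 Introduction

We study how the accuracy of discrimination between two groups of curves depends on where the curves are observed. For Gaussian groups with a common covariance and a fixed domain, the optimal misclassification probability is well understood. It is approached by linear classifiers and can be zero (Delaigle and Hall, 2012), which happens exactly when the two distributions are mutually singular (Berrendero et al., 2018).

Kraus and Stefanucci (2019) made the domain a variable. Working with functional fragments, they plot the error rate against the endpoint of an interval and select the interval by cross-validation. They also suggest varying both endpoints, or using sets other than intervals. The population quantity behind this search is the optimal error as a function of the domain. It cannot increase when the domain grows. We ask whether it has any further structure, and whether different models can share it.

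Our answer has two parts. First, for smooth curves there is essentially no further structure. We construct models with infinitely differentiable paths and prescribed errors on all domains, up to an arbitrarily small perturbation. For example, there is such a model in which classification is perfect if and only if the domain has total length at least one half, whatever its position and number of components.

Second, for curves that locally resemble Brownian motion, the errors on intervals are still free but they use up all the freedom in the model. Under a mild nondegeneracy condition they identify the mean difference and the covariance up to rescaling, apart from a possible twin model. The twin exists precisely when the error of classification by a single value $X(t)$ has no critical point in $t$. In particular, for these curves the errors on intervals leave at most two possibilities for the errors on all other domains.

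All results concern known distributions. Related work is discussed at the end of Section 5, and the proofs are in Appendix A.

## 2 The profile of a classification problem

Let $X$ be a Gaussian process on $[0,1]$ with mean $0$ in group 0, mean $\mu$ in group 1 and covariance kernel $\rho$ in both. The groups are equally likely. We assume that $\mu$ and $\rho$ are continuous and call $(\mu,\rho)$ a *model*. Let $\mathcal K$ be the space of nonempty closed subsets of $[0,1]$ with the Hausdorff metric. A *domain* is a member of $\mathcal K$ that is the closure of its interior.

The *profile* of the model is
$$D(A)=\sup_\psi\Big\{2\int\mu\,d\psi-\iint\rho\,d\psi\,d\psi\Big\},\qquad A\in\mathcal K,\tag{1}$$
where $\psi$ runs over finitely supported signed measures on $A$. On a domain, $D(A)=\|\mathscr R_A^{-1/2}\mu\|^2$, where $\mathscr R_A$ is the covariance operator on $L^2(A)$. The optimal misclassification probability based on the values of $X$ on $A$ is then
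$$1-\Phi\{D(A)^{1/2}/2\}$$
(Berrendero et al., 2018). Thus knowing the profile is the same as knowing the errors, and perfect classification means $D(A)=\infty$.

Write $m(Y)$ for the difference of the group means of a variable $Y$. Then $D(A)$ is the smallest constant such that
$$m(Y)^2\le D(A)\operatorname{var}(Y)\tag{2}$$
for all linear combinations $Y$ of the $X(t)$, $t\in A$. The inequality extends to their limits in mean square under both groups.

Let $H(A)$ be the closed span of these variables in group 0. If $\operatorname{cov}\{X(t),h\}=\mu(t)$ on $A$, then $D(A)\le\operatorname{var}(h)$, with equality when $h\in H(A)$. If $D(A)<\infty$, the Riesz theorem gives a unique such $h=h_A$ in $H(A)$. For $A\subset B$ with $D(B)<\infty$, the variable $h_A$ is the projection of $h_B$, so
$$\operatorname{var}(h_B-h_A)=D(B)-D(A).\tag{3}$$

The restriction $d(a,b)=D([a,b])$ to $\Delta=\{0\le a\le b\le1\}$ will be called the *surface* of the model. Smooth means infinitely differentiable, up to the boundary.

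## 3 Attainable profiles for smooth curves

Call $F:\mathcal K\to[0,\infty]$ *admissible* if it is nondecreasing under inclusion and lower semicontinuous. Every profile is admissible, because the criterion in (1) changes little when the atoms of $\psi$ are moved slightly. The converse holds up to a small multiple of the continuous function
$$w(A)=\int_0^1\{1-\operatorname{dist}(t,A)\}\,dt\in[1/2,1].$$

**Theorem 1.** *Let $F$ be admissible and $\delta>0$. There is a model with smooth mean difference, smooth covariance kernel, smooth paths and injective covariance operator such that $D(A)=F(A)+\delta w(A)$ for every domain $A$.*

The resulting error probabilities differ from those prescribed by $F$ by at most $(\delta/8\pi)^{1/2}$, uniformly over domains. Smoothness of the curves therefore gives a search over domains no support in the form of diminishing returns, unimodality or even continuity.

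The perturbation does not affect whether $D$ is infinite, so perfect classification is characterized exactly. A subfamily of $\mathcal K$ is *increasing* if it contains all closed supersets of its members.

**Corollary 1.** *A family of domains is the family on which some model classifies perfectly if and only if it consists of the domains in a countable intersection of open increasing subfamilies of $\mathcal K$. The model can be taken smooth. Every closed increasing subfamily is such an intersection.*

The example in the introduction corresponds to the closed increasing family $\{A:|A|\ge1/2\}$.

Theorem 1 also gives exact values on intervals. Let $d:\Delta\to(0,\infty]$ be lower semicontinuous, and let $d(a,b)-\delta(b-a)$ be nondecreasing under inclusion for some $\delta>0$, which we may take below $\min d$. On nested intervals $w$ grows no faster than length. Hence $d-\delta w$, evaluated at the convex hull of $A$, is admissible, and a smooth model has $D([a,b])=d(a,b)$ for all $a<b$.

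One might expect strict monotonicity to suffice here. It does not.

**Proposition 1.** *Suppose that a model has $D([a,b])=f(b-a)$ for all $a<b$. If for some $\ell\in(0,1)$ we have $f(\ell)<\infty$ and $f(\ell+\tau)-f(\ell)=o(\tau^2)$ as $\tau\to0+$, then $f(1)=f(\ell)$.*

For instance, the positive and strictly monotone polynomial $1+(b-a-1/2)^3$ is not the surface of any model. So Theorem 1 fails for $\delta=0$. We do not determine exactly which admissible functions can be attained without perturbation.

## 4 Recovery of the model from intervals

The construction behind Theorem 1 stores infinitely many variables in every short piece of the curve, from which they can be read exactly. We now consider curves with a Brownian component.

**Assumption 1.**

(a) *The function $\mu$ is smooth and has no zeros.*

(b) *The restriction of $\rho$ to $\Delta$ is smooth, and its derivatives satisfy $\partial_1\rho(t,t)-\partial_2\rho(t,t)>0$ for all $t$.*

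(c) *For every nonzero finite signed measure $\psi$, $\iint\rho\,d\psi\,d\psi>0$.*

We call such models *regular*. Condition (b) is a smooth version of the condition of Sacks and Ylvisaker (1966). Conditions (b) and (c) hold for the Ornstein–Uhlenbeck process and for its sum with any independent process with smooth covariance. Neither stationarity nor the Markov property is required.

Multiplying the curves by a smooth function without zeros does not change the profile. We call models related in this way *equivalent*. Each class of regular models has exactly one member with $\mu=1$.

**Proposition 2.** *Equivalence classes of regular models are in one-to-one correspondence with quadruples $(V,x,y,r)$ of smooth functions on $\Delta$ such that $V>0$, $x>y$ on the diagonal, and*
$$\partial_aV=x^2,\qquad\partial_bV=-y^2,\qquad\partial_ay=rx,\qquad\partial_bx=-ry.\tag{4}$$
*The surface of the corresponding model is $1/V$.*

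When $\mu=1$, $V(a,b)$ is the variance of the best linear functional on $[a,b]$ with unit mean difference. Its weights on $X(a)$ and $X(b)$ are positive multiples of $x$ and $-y$. The function $r$ is a continuous-time partial correlation between the increments at $a$ and $b$. By (4), $\partial_a\partial_bV=-2rxy$, so this partial correlation can be read from the surface once the signs of $x$ and $y$ are known.

We say that a smooth surface is *nondegenerate* if neither $\partial_ad$ nor $\partial_bd$ has a zero of infinite order.

**Theorem 2.**

(a) *Every smooth positive function $d$ on $\Delta$ with $\partial_ad<0<\partial_bd$ is the surface of a regular model.*

(b) *Let $d$ be a nondegenerate surface of a regular model. Up to equivalence, there is exactly one regular model with surface $d$ if $t\mapsto d(t,t)$ has a critical point in $[0,1]$, and there are exactly two otherwise.*

In case (a) the models are obtained as follows.

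**Algorithm 1.** Reconstruction of the covariance, with $\mu=1$

> Set $V=1/d$, $x=\pm(\partial_aV)^{1/2}$, $y=\pm(-\partial_bV)^{1/2}$, with constant signs such that $\sigma(t)=x(t,t)-y(t,t)>0$ for all $t$
>
> Set $r=-\partial_a\partial_bV/(2xy)$
>
> For $a\le u\le b$ solve
> $$\xi(a,b,u)=r(a,u)-\int_u^br(a,v)\eta(a,v,u)\,dv,\qquad \eta(a,b,u)=r(u,b)-\int_a^ur(v,b)\xi(v,b,u)\,dv\tag{5}$$
> Set $(\mathscr Lf)(b)=f(b)-\int_0^b\eta(0,b,u)f(u)\,du$ and $e_t=y(0,\cdot)+(\mathscr L^*)^{-1}(\sigma1_{[0,t]})$
>
> Output $\rho(s,t)=V(0,1)+\langle e_s,e_t\rangle$

Part (a) shows that the choice of a window of fixed length $\ell$ is an unstructured problem even for regular models. For any smooth positive $g$ and large $C$, the function $d(a,b)=g(a)\exp\{C(b-a-\ell)\}$ is a surface, and $d(a,a+\ell)=g(a)$.

Part (b) turns symmetries of the errors into symmetries of the model. If a nondegenerate surface of a regular model depends only on $b-a$, then comparing the restrictions to $[0,1-\tau]$ and $[\tau,1]$ shows that $X/\mu$ is stationary.

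## 5 Domains with gaps and ridge regularization

With more than two endpoints to vary, the freedom in Theorem 2(a) disappears. The same is true, for any model, of the optimal value of the ridge-penalized criterion,
$$D_\alpha(A)=\sup_{\psi\in L^2(A)}\big\{2\langle\mu,\psi\rangle-\langle\psi,\mathscr R_A\psi\rangle-\alpha\|\psi\|^2\big\}=\langle\mu,(\mathscr R_A+\alpha\mathscr I)^{-1}\mu\rangle.$$
On domains it increases to $D(A)$ as $\alpha\to0+$.

**Theorem 3.** *Let $J$ be either the profile of a regular model, or $D_\alpha$ for any model and any $\alpha>0$. Regard $J$ as a function of the endpoints of a finite union of disjoint intervals of positive length. Its partial derivatives with respect to any three distinct endpoints satisfy*
$$2J_iJ_jJ_lJ_{ijl}=J_jJ_lJ_{ij}J_{il}+J_iJ_lJ_{ij}J_{jl}+J_iJ_jJ_{il}J_{jl}.\tag{6}$$

Wherever the first derivatives are nonzero, the interaction of three endpoints is thus fixed by their individual effects and pairwise interactions. The rule does not involve $\mu$ or $\rho$.

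The ridge criterion also identifies the model, now including smooth curves and mean differences with zeros.

**Proposition 3.** *Fix $\alpha>0$ and consider models with $\mu$ smooth and $\rho$ smooth on $\Delta$. If $(a,b)\mapsto D_\alpha([a,b])$ is nondegenerate, it determines $\rho$, and it determines $\mu$ up to sign.*

Hence the freedom in Theorem 1 appears only in the limit along the regularization path.

We end this section by relating the results to earlier work. For finitely many measurements, Cover and Van Campenhout (1977) and Van Campenhout (1980) showed that errors can depend on the selected subset in an essentially arbitrary monotone way. Theorem 1 prescribes numerical values on a continuum of overlapping domains, using a single scalar Gaussian process with smooth paths and a common covariance. Proposition 1 shows that this setting has obstructions of its own. The splitting of a variable into shares in the proof is in the spirit of secret sharing for general access structures (Ito et al., 1989).

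The closest antecedent of Theorem 2 is the theory of Krein (1954), which solves inverse problems through convolution equations with constant right-hand side on growing intervals; see Denisov (2006). That is the stationary case, in which no twin occurs. The resolvent identities that we use are classical (Bellman, 1957; Kailath et al., 1978), and Lemma 2 below is a continuous analogue of the parametrization of nonstationary series by partial autocorrelations (Dégerine and Lambert-Lacroix, 2003). Equation (6) is the classical equation for the potential of a Darboux–Egorov metric. It is known that such systems can be solved through linear integral equations (Zakharov, 1998), and Tracy and Widom (1994) used differentiation with respect to endpoints for Fredholm determinants. To our knowledge, the realization and identification of nonstationary models from their classification errors have not been studied. Waghmare and Panaretos (2022) treat a different recovery problem, in which the covariance itself is given near the diagonal.

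## 6 Examples

### 6.1 A pair of twins

We work on $[1,2]$. If $\rho(s,t)=\theta\{\min(s,t)\}$ with $\theta,\theta'>0$, independence of increments gives
$$d(a,b)=\frac{\mu(a)^2}{\theta(a)}+\int_a^b\frac{\mu'(t)^2}{\theta'(t)}\,dt.$$
The two models
$$\mu(t)=t^2,\quad\rho(s,t)=\min(s,t)\qquad\text{and}\qquad\mu(t)=t^6,\quad\rho(s,t)=\min(s,t)^9$$
both have $d(a,b)=(4b^3-a^3)/3$. They are not equivalent, since the correlation of $X(1)$ and $X(2)$ is $2^{-1/2}$ in one and $2^{-9/2}$ in the other. By Theorem 2 there is no third regular model. A gap distinguishes them, as $D(\{1,2\})$ equals $10$ and $640/73$, respectively.

### 6.2 The role of the assumptions

Let $\mu=1$. The kernels $\exp(-|s-t|/2)$ and $(1+|s-t|)\exp(-|s-t|)$ both give $d(a,b)=1+(b-a)/4$. Indeed, direct integration shows that
$$h_{[a,b]}=\tfrac14\int_a^bX(t)\,dt+\tfrac12\{X(a)+X(b)\}$$
for the first, and that for the second one adds $\{X'(b)-X'(a)\}/4$. So the positivity in Assumption 1(b) is needed for uniqueness.

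Next take the first of these kernels and $\mu=\mathscr R_{[0,1]}g$, where $g\ge0$ is smooth, nonzero and supported in $[1/3,2/3]$. This model is regular, and its surface is constant for $a\le1/3$, $b\ge2/3$. There $x=y=0$, so $r$ can be changed freely inside this rectangle without violating (4). By Proposition 2, infinitely many inequivalent regular models share the surface. So nondegeneracy cannot be dropped either.

## A Proofs

### A.1 Proof of Theorem 1

Put $E=F+\delta w$ and $E_N=\min(F,N)+\delta w$ for $N=0,1,\dots$ For an open interval $S\subset(0,1)$ with rational endpoints, put $v_S(A)=|S|^{-1}\int_S\operatorname{dist}(t,A)\,dt$.

*Step 1: decomposition of $E$.* Let $\mathcal V$ consist of the functions $G:\mathcal K\to\mathbb R$ for which both $ME_N\pm G$ are admissible for some integers $M\ge1$, $N\ge0$. Such functions are bounded. Both $M$ and $N$ may be increased, because $E_N$ and $E_{N+1}-E_N$ are admissible. The class contains the constants and the $E_N$. It also contains $v_S$, since $(2+|S|^{-1})w\pm v_S$ is admissible.

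Let $G_1,\dots,G_p\in\mathcal V$, with common $M,N$, and put $U_i^\pm=ME_N\pm G_i$. Let $\Psi:\mathbb R^p\to\mathbb R$ be $L$-Lipschitz for the $\ell^1$ norm, with $\Psi(0)=0$. Then
$$pLME_N\pm\Psi(G_1,\dots,G_p)=\frac L2\sum_i(U_i^++U_i^-)\pm\Psi\Big(\frac{U^+-U^-}2\Big).$$
The right-hand side is a continuous nondecreasing function of the $U_i^\pm$ that vanishes at the origin, so it is admissible. Hence $\mathcal V$ is closed under linear combinations, positive parts and, by boundedness, products.

Let $\mathcal G\subset\mathcal V$ be the family generated from the rational constants, the $E_N$ and the $v_S$ by sums, products and positive parts. It is countable. List it as $G_1,G_2,\dots$, with associated integers $M_j,N_j$. Then
$$E=\sum_{j\ge1}2^{-j-1}\Big(E_{N_j}+\frac{G_j}{M_j}\Big)+\sum_{j\ge1}2^{-j-1}\Big(E_{N_j}-\frac{G_j}{M_j}\Big)+\sum_{j\ge1}\sum_{n\ge N_j}2^{-j}(E_{n+1}-E_n).$$
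Relabel the terms, so that $E=\sum_kP_k$. Each $P_k$ is admissible and lies in $\mathcal G$. Each member of $\mathcal G$ is a rational multiple of a difference $P_{k'}-P_k$.

*Step 2: latent variables.* Let $B_1,B_2,\dots$ be independent Brownian motions with drift 0 in group 0 and drift 1 in group 1. Let $\mathcal Y$ be the countable set of finite sums $Y=\sum_i\beta_iB_{k_i}(c_i)$ with rational $\beta_i$ and rational $c_i>0$. Define, linearly in $Y$,
$$\Lambda_Y(A)=\sum_i\beta_i\{c_i-P_{k_i}(A)\}_+.$$
For large $c$, the variable $Y=B_k(c)-B_{k'}(c)$ has $\Lambda_Y=P_{k'}-P_k$. Thus every member of $\mathcal G$ equals $\Lambda_Y$ for some $Y\in\mathcal Y$.

If $E(A)<\infty$, then $h=\sum_kB_k\{P_k(A)\}$ has variance $E(A)$, and
$$m(Y)-\operatorname{cov}(Y,h)=\Lambda_Y(A).\tag{7}$$
Call $Y$ *safe on* $S$ if $\Lambda_Y(A)=0$ for every $A\in\mathcal K$ that meets $S$.

*Step 3: the process and the upper bound.* For odd $l$, let $(Y_l,S_l)$ run through all pairs with $Y$ safe on $S$, each pair occurring infinitely often. For even $l$, put $Y_l=0$.

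Choose smooth orthonormal functions $g_l$ inductively. For odd $l$, take $g_l$ compactly supported in $S_l$ and orthogonal to its finitely many predecessors. For even $l$, orthonormalize the first monomial not in the span of the predecessors. The resulting system is complete in $L^2[0,1]$.

Let the $Z_l$ be standard normal in both groups, independent of each other and of the $B_k$, and set
$$X=\sum_l\epsilon_l(Y_l+Z_l)g_l,\qquad\epsilon_l=2^{-l}\|g_l\|_{C^l}^{-1}\{1+m(Y_l)^2+\operatorname{var}(Y_l)\}^{-1/2}.$$
In both groups the series converges in every $C^n$ norm, almost surely and in mean square. This gives the smoothness claims. The covariance operator dominates $\sum_l\epsilon_l^2g_l\otimes g_l$, so it is injective.

Suppose that $E(A)<\infty$ and $t\in A$. Whenever $g_l(t)\ne0$ we have $\Lambda_{Y_l}(A)=0$. By (7), $\mu(t)=\operatorname{cov}\{X(t),h\}$. Therefore $D(A)\le E(A)$.

*Step 4: the lower bound.* Fix a domain $A$, an index $k$ and a rational $c$ with $0<c<P_k(A)$. We show that $B_k(c)$ can be recovered from $X$ on $A$.

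By lower semicontinuity, there is a rational $\tau>0$ such that $P_k>c$ within Hausdorff distance $\tau$ of $A$. Put $G=(c-P_k)_+\in\mathcal G$. Then
$$G(A')=0\quad\text{whenever}\quad\sup_{t\in A}\operatorname{dist}(t,A')\le\tau,\tag{8}$$
because the subset $\{t\in A':\operatorname{dist}(t,A)\le\tau\}$ is within distance $\tau$ of $A$.

Since $A$ is a domain, there are rational intervals $T_1,\dots,T_p\subset A$, open and of length at most $\tau/4$, such that every point of $A$ is within $\tau/4$ of one of them. Define the following members of $\mathcal G$:
$$u_i=\min\{(4v_{T_i}/\tau-1)_+,1\},\qquad G^{(i)}=Gu_i\prod_{j<i}(1-u_j).$$
If $A'$ meets $T_i$, then $v_{T_i}(A')\le\tau/4$, and so $G^{(i)}(A')=0$. If $u_i(A')<1$ for all $i$, then every $T_i$ contains a point within $\tau/2$ of $A'$, and $G(A')=0$ by (8). It follows that $G\prod_i(1-u_i)=0$, that is, $\sum_iG^{(i)}=G$.

For $i<p$ choose $Y^{(i)}\in\mathcal Y$ with $\Lambda_{Y^{(i)}}=G^{(i)}$, and put $Y^{(p)}=B_k(c)-\sum_{i<p}Y^{(i)}$. Since $\Lambda_{B_k(c)}=G$, we also have $\Lambda_{Y^{(p)}}=G^{(p)}$. Thus each $Y^{(i)}$ is safe on $T_i$.

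Consequently, for infinitely many $l$ the function $g_l$ is supported in $A$ and $\epsilon_l^{-1}\langle X,g_l\rangle=Y^{(i)}+Z_l$. Averaging over such $l$ recovers $Y^{(i)}$ in mean square under both groups. Summing over $i$ recovers $B_k(c)$.

Hence (2) applies to any finite sum $\sum_kB_k(c_k)$ with rational $0<c_k<P_k(A)$. Its mean difference and variance both equal $\sum_kc_k$, so $D(A)\ge\sum_kc_k$. Taking the supremum gives $D(A)\ge E(A)$.

### A.2 Proof of Corollary 1

For any model, $\{D=\infty\}=\bigcap_n\{D>n\}$, and the families on the right are open and increasing. Conversely, let $\mathcal U_n$ be open and increasing. After taking finite intersections we may assume that they are nested. Then $F=\sum_n1_{\mathcal U_n}$ is admissible and is infinite exactly on $\bigcap_n\mathcal U_n$, so Theorem 1 applies.

A closed increasing family $\mathcal C$ is the intersection of its open $1/n$-neighbourhoods. These are increasing: if $A\subset B$ and $C\in\mathcal C$, then $B\cup C\in\mathcal C$ is at least as close to $B$ as $C$ is to $A$.

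### A.3 Proof of Proposition 1

Write $h_a=h_{[a,a+\ell]}$. Applying (3) twice with $B=[a,a+\ell+\tau]$ gives
$$\operatorname{var}(h_{a+\tau}-h_a)^{1/2}\le2\{f(\ell+\tau)-f(\ell)\}^{1/2}=o(\tau),$$
uniformly in $a$. Summing over a partition and letting its mesh tend to zero shows that $h_a=h_0$ for all $a\in[0,1-\ell]$. Therefore $\operatorname{cov}\{X(t),h_0\}=\mu(t)$ on $[0,1]$, and $f(1)\le\operatorname{var}(h_0)=f(\ell)$. The reverse inequality holds by monotonicity.

### A.4 Two lemmas on integral equations

Let $k$ be a continuous symmetric kernel with operator $\mathscr K$, and suppose that $\mathscr I+\mathscr K$ is strictly positive on $L^2[0,1]$. Call $k$ *proper* if it is also smooth on $\Delta$.

Let $A$ be a finite union of disjoint closed intervals with endpoints $z_i$. Put $\varepsilon_i=1$ at right endpoints and $\varepsilon_i=-1$ at left endpoints. For bounded measurable $f$, let $\varphi=\mathscr G_Af$ be the unique bounded solution of
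$$\varphi(t)+\int_Ak(t,u)\varphi(u)\,du=f(t),\qquad t\in[0,1].$$
The resolvent kernel $\gamma_A(\cdot,u)=\mathscr G_Ak(\cdot,u)$ is symmetric, and $\mathscr G_Af=f-\int_A\gamma_A(\cdot,u)f(u)\,du$. Put $Q_A(f,g)=\int_Ag\,\mathscr G_Af$.

**Lemma 1.** *If $f$ and $g$ are continuous near the endpoints, then for fixed $t$*
$$\partial_i\mathscr G_Af(t)=-\varepsilon_i\gamma_A(t,z_i)\mathscr G_Af(z_i),\qquad\partial_iQ_A(f,g)=\varepsilon_i\mathscr G_Af(z_i)\,\mathscr G_Ag(z_i).\tag{9}$$
*If $k$ is proper and $c$ is smooth on $\Delta$, then $\{\mathscr G_{[a,b]}c(a,\cdot)\}\{a+(b-a)v\}$ is smooth in $(a,b,v)\in\Delta\times[0,1]$.*

*Proof.* Let $\mathscr K_A$ denote integration against $k$ over $A$, and let $A'$ be obtained by moving $z_i$ by $\tau$. Then
$$\mathscr G_{A'}-\mathscr G_A=-\mathscr G_A(\mathscr K_{A'}-\mathscr K_A)\mathscr G_{A'},$$
and the middle factor is $O(\tau)$ as an operator for the supremum norm. Dividing by $\tau$ gives the first formula. It implies
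$$\partial_iQ_A(f,g)=\varepsilon_i\mathscr G_Af(z_i)\Big\{g(z_i)-\int_A\gamma_A(t,z_i)g(t)\,dt\Big\},$$
which is the second.

For smoothness, rescale $[a,b]$ to $[0,1]$ and split the integral at the diagonal. The rescaled integral operator maps $C^n$ boundedly to $C^{n+1}$, depends smoothly on $(a,b)$ and vanishes for $a=b$. It is therefore compact on $C^n$. Its sum with the identity is injective, hence invertible, with inverse smooth in $(a,b)$. This holds for all $n$. ∎

For $A=[a,b]$ write $x_f=\mathscr G_Af(a)$, $y_f=\mathscr G_Af(b)$ and $r=\gamma_A(a,b)$. For continuous $f$, (9) gives
$$\partial_ay_f=rx_f,\qquad\partial_bx_f=-ry_f,\qquad x_f(t,t)=y_f(t,t)=f(t),\tag{10}$$
together with $\partial_aQ_A(f,f)=-x_f^2$ and $\partial_bQ_A(f,f)=y_f^2$.

**Lemma 2.** *The map $k\mapsto r$ is a bijection from proper kernels to smooth functions on $\Delta$. The operator $f\mapsto y_f(0,\cdot)$ is the operator $\mathscr L$ built from $r$ in Algorithm 1. It is a bijection on smooth functions, and $(\mathscr I+\mathscr K)^{-1}=\mathscr L^*\mathscr L$.*

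*Proof.* The function $r$ is smooth by Lemma 1. Given $r$ and $f$, the solution of (10) is unique, by Gronwall's inequality in the variable $b-a$. So $r$ determines $Q_{[0,1]}(f,f)=\int_0^1y_f(0,b)^2\,db$ for all continuous $f$, and hence it determines $k$.

Now let $r$ be any smooth function. System (5) is a linear Goursat problem in $(u-a,b-u)$ with parameter $u$. Picard iteration converges with all derivatives and gives a smooth solution. Define
$$\bar x_f=f(a)-\int_a^b\xi(a,b,u)f(u)\,du,\qquad\bar y_f=f(b)-\int_a^b\eta(a,b,u)f(u)\,du.$$
Differentiation shows that this pair solves (10).

Define operators on $L^2[a,b]$ by $\mathscr L_{ab}f=\bar y_f(a,\cdot)$ and $\mathscr U_{ab}f=\bar x_f(\cdot,b)$. Each is the identity minus a Volterra operator, lower triangular in the first case and upper triangular in the second. By (10), $\partial_a\bar y_f^2+\partial_b\bar x_f^2=0$. When this is integrated over the triangle of subintervals of $[a,b]$, the terms on the diagonal cancel, leaving
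$$\|\mathscr L_{ab}f\|=\|\mathscr U_{ab}f\|.\tag{11}$$

Put $\mathscr L=\mathscr L_{01}$. Its inverse is $\mathscr I+\mathscr M$, where $\mathscr M$ is a Volterra operator with smooth kernel. Thus $\mathscr K=\mathscr M+\mathscr M^*+\mathscr M\mathscr M^*$ has a proper kernel, and $(\mathscr I+\mathscr K)^{-1}=\mathscr L^*\mathscr L$. For this kernel the Schur complement formula gives
$$Q_{[a,b]}(f,f)=\min\{\|\mathscr Lg\|^2:g=f\text{ on }[a,b]\}.$$
Minimizing over the values of $g$ on $(b,1]$ leaves $\|\mathscr L_{0b}g\|^2$, by triangularity. By (11) this equals $\|\mathscr U_{0b}g\|^2$. Minimizing next over the values on $[0,a)$ leaves $\|\mathscr U_{ab}f\|^2=\|\mathscr L_{ab}f\|^2$.

Differentiation in $b$ now yields $y_f^2=\bar y_f^2$ for all continuous $f$. For fixed $a<b$, the two linear functionals therefore agree up to sign. Both have a unit atom at $b$, so they are equal, and $\gamma_{[a,b]}(b,u)=\eta(a,b,u)$. At $u=a$ this reads $\gamma_{[a,b]}(a,b)=r(a,b)$. ∎

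### A.5 Proof of Proposition 2

Take $\mu=1$ and work in group 0.

*Step 1: parametrization by increments.* Put $\sigma(t)^2=\partial_1\rho(t,t)-\partial_2\rho(t,t)$ and $f=\partial_2\rho(0,\cdot)/\sigma$. Let $k(s,t)=\partial_1\partial_2\rho(s,t)/\{\sigma(s)\sigma(t)\}$ on $\Delta$, extended by symmetry. Computing covariances of increments shows that $N(\sigma1_{[s,t]})=X(t)-X(s)$ extends to a linear map on $L^2[0,1]$ with
$$\operatorname{cov}\{N(\varphi),N(\chi)\}=\langle\varphi,(\mathscr I+\mathscr K)\chi\rangle,\qquad\operatorname{cov}\{X(t),N(\varphi)\}=\langle c_t,\varphi\rangle,$$
where $c_t=f+(\mathscr I+\mathscr K)(\sigma1_{[0,t)})$.

For smooth $\varphi\ne0$, integration by parts writes $N(\varphi)$ as $\int X\,d\psi$ with $\psi\ne0$ of total mass zero. Any null vector of $\mathscr I+\mathscr K$ is smooth, so Assumption 1(c) implies that $k$ is proper. The same assumption shows that the residual $X(0)-N(\mathscr G_{[0,1]}f)$ has variance $v>0$, because it integrates $X$ against a measure of mass one. Hence
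$$X(t)=v^{1/2}Z+N(\mathscr G_{[0,1]}f+\sigma1_{[0,t]}),\tag{12}$$
where $Z$ is standard normal and independent of $N$.

Conversely, take any smooth $\sigma>0$, proper $k$, smooth $f$ and $v>0$. The process (12) has covariance
$$v+Q_{[0,1]}(f,f)+\int_0^s\sigma f+\int_0^t\sigma f+\int_0^{\min(s,t)}\sigma^2+\int_0^s\!\!\int_0^t\sigma(u)k(u,u')\sigma(u')\,du'\,du.$$
This satisfies Assumption 1(b) and returns the same four parameters. If $\int X\,d\psi=0$, then $\psi[0,1]=0$ by the coefficient of $Z$. Next, $\psi[u,1]=0$ for almost all $u$, so $\psi=0$. Thus regular models with $\mu=1$ correspond bijectively to the quadruples $(\sigma,k,f,v)$.

*Step 2: the profile.* Let $A$ be a finite union of disjoint intervals of positive length, and fix an interior point $t_p$ of each. The residuals $X_p^\perp$ of $X(t_p)$ after projection on $N\{L^2(A)\}$ have covariance matrix $\mathbf V$, with
$$\mathbf V_{pq}=\rho(t_p,t_q)-Q_A(c_{t_p},c_{t_q}).$$
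This matrix is invertible. Indeed, by (12), a relation $\sum_p\beta_pX_p^\perp=0$ forces $\sum_p\beta_p=0$, and then $\sum_p\beta_p1_{[0,t_p]}=0$ on every gap, so that $\beta=0$.

The variable $\sum_p(\mathbf V^{-1}\mathbf 1)_pX_p^\perp$ lies in $H(A)$ and has covariance one with each $X(t)$, $t\in A$. Let $\omega_i$ be the vector with entries $\mathscr G_Ac_{t_p}(z_i)$, and let $r_{ij}=\gamma_A(z_i,z_j)$. Using (9), we obtain for distinct $i,j,l$
$$D(A)=\mathbf 1^{\mathsf T}\mathbf V^{-1}\mathbf 1,\qquad\partial_i\mathbf V=-\varepsilon_i\omega_i\omega_i^{\mathsf T},\qquad\partial_j\omega_i=-\varepsilon_jr_{ij}\omega_j,\qquad\partial_lr_{ij}=-\varepsilon_lr_{il}r_{lj}.\tag{13}$$

For $A=[a,b]$, let $V=\mathbf V$, and let $x$ and $y$ be the values of $\omega$ at $a$ and $b$. Then (13) gives (4) and $d=1/V$. Since $\mathscr G_Ac_t=\mathscr G_Ac_a+\sigma1_{[a,t)}$ for $a<t<b$, and the residual of $X(t)$ equals that of $X(a)$,
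$$x=\sigma(a)+\mathscr G_Ac_a(a),\qquad y=\mathscr G_Ac_a(b),\qquad V=\rho(a,a)-Q_A(c_a,c_a).$$
Here $c_a(u)=\partial_2\rho(a,u)/\sigma(u)$ for $u\ge a$. By Lemma 1 all three functions are smooth on $\Delta$, and
$$x(t,t)-y(t,t)=\sigma(t),\qquad y(0,\cdot)=\mathscr Lf,\qquad V(0,1)=v.\tag{14}$$

*Step 3: bijectivity.* By Lemma 2 and (14), the quadruple $(V,x,y,r)$ determines $(\sigma,k,f,v)$. This proves injectivity.

Given any quadruple as in the proposition, define $k$ by Lemma 2 and $\sigma,f,v$ by (14). The resulting regular model has a quadruple $(\tilde V,\tilde x,\tilde y,r)$ with the same $r$. The differences $p=\tilde x-x$ and $q=\tilde y-y$ satisfy $q(0,\cdot)=0$, and $p=q$ on the diagonal. By (4),
$$q(a,b)=\int_0^a(rp)(u,b)\,du,\qquad p(a,b)=\int_0^a(rp)(u,a)\,du-\int_a^b(rq)(a,u)\,du.$$
Let $M(\tau)$ be the maximum of $|p|$ and $|q|$ over $a+b\le\tau$. These equations give $M(\tau)\le\|r\|_\infty\int_0^\tau M$, so $p=q=0$ by Gronwall's inequality. Then $\tilde V$ and $V$ have the same gradient and agree at $(0,1)$, so they are equal.

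Finally, (12), (14) and $(\mathscr I+\mathscr K)^{-1}=\mathscr L^*\mathscr L$ give the covariance in Algorithm 1.

### A.6 Proof of Theorem 2

For (a), put $V=1/d$, $x=(\partial_aV)^{1/2}$, $y=-(-\partial_bV)^{1/2}$ and $r=-\partial_a\partial_bV/(2xy)$. These are smooth, and $x>0>y$. From $\partial_a\partial_bV=2x\,\partial_bx=-2y\,\partial_ay$ we obtain (4), so Proposition 2 applies.

For (b), we first note that if $x$ and $\tilde x$ are smooth on $\Delta$, $x^2=\tilde x^2$, and $x$ has no zero of infinite order, then $\tilde x=x$ or $\tilde x=-x$ throughout. At each point the Taylor series of $x-\tilde x$ and $x+\tilde x$ have product zero and nonzero sum, so exactly one of them vanishes. This partitions the connected set $\Delta$ into two closed sets, one of which must be empty.

Let $(V,x,y,r)$ belong to a model with surface $d$. Since $\partial_ad=-x^2/V^2$ and $\partial_bd=y^2/V^2$, the observation applies to both $x$ and $y$. Moreover, $r$ is determined by $\partial_ay=rx$ on the dense set $\{x\ne0\}$. So the smooth solutions of (4) with this $V$ are exactly the four distinct triples
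$$(x,y,r),\qquad(-x,-y,r),\qquad(x,-y,-r),\qquad(-x,y,-r).$$
The second violates the condition on the diagonal. The third satisfies it if and only if $x+y>0$ on the whole diagonal, and the fourth if and only if $x+y<0$ there. On the diagonal,
$$\frac{d}{dt}V(t,t)=(x-y)(x+y),\qquad x-y>0.$$
Hence neither of the last two triples qualifies if $d(t,t)$ has a critical point, and exactly one does otherwise.

### A.7 Proof of Theorem 3

It suffices to find functions $y_i$ and $s_{ij}=s_{ji}$ such that, for distinct indices,
$$J_i=\varepsilon_iy_i^2,\qquad\partial_jy_i=-\varepsilon_js_{ij}y_j,\qquad\partial_ls_{ij}=-\varepsilon_ls_{il}s_{lj}.\tag{15}$$
Indeed, these give $J_{ij}=-2\varepsilon_i\varepsilon_js_{ij}y_iy_j$ and
$$J_{ijl}=2\varepsilon_i\varepsilon_j\varepsilon_l\,(s_{ij}s_{il}y_jy_l+s_{ij}s_{jl}y_iy_l+s_{il}s_{jl}y_iy_j),$$
and (6) follows by substitution.

For $J=D_\alpha$, take $k=\rho/\alpha$ and $f=\mu/\alpha^{1/2}$, so that $J=Q_A(f,f)$. By (9), equations (15) hold with $y_i=\mathscr G_Af(z_i)$ and $s_{ij}=\gamma_A(z_i,z_j)$.

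For a regular model, use (13) and put
$$y_i=\omega_i^{\mathsf T}\mathbf V^{-1}\mathbf 1,\qquad g_{ij}=\omega_i^{\mathsf T}\mathbf V^{-1}\omega_j,\qquad s_{ij}=r_{ij}-g_{ij}.$$
The identity $\partial_l\mathbf V^{-1}=\varepsilon_l\mathbf V^{-1}\omega_l\omega_l^{\mathsf T}\mathbf V^{-1}$ gives the first two equations in (15). It also gives $\partial_lg_{ij}=-\varepsilon_l(r_{il}g_{lj}+g_{il}r_{lj}-g_{il}g_{lj})$, which yields the third.

### A.8 Proof of Proposition 3

With $k=\rho/\alpha$ and $f=\mu/\alpha^{1/2}$, the two partial derivatives of $D_\alpha([a,b])$ are $-x_f^2$ and $y_f^2$. The functions $x_f$ and $y_f$ are smooth by Lemma 1. As in Subsection A.6, each is determined up to a global sign. On the diagonal both equal $f$, which is not identically zero by nondegeneracy, so the two signs must agree. Thus $f$ is determined up to sign. Then $r$ is determined by (10), and $k$ by Lemma 2.

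## References

Bellman, R. (1957). Functional equations in the theory of dynamic programming. VII. A partial differential equation for the Fredholm resolvent. *Proceedings of the American Mathematical Society*, 8:435–440.

Berrendero, J. R., Cuevas, A., and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association*, 113:1210–1218.

Cover, T. M. and Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7:657–661.

Dégerine, S. and Lambert-Lacroix, S. (2003). Characterization of the partial autocorrelation function of nonstationary time series. *Journal of Multivariate Analysis*, 87:46–59.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society, Series B*, 74:267–286.

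Denisov, S. A. (2006). Continuous analogs of polynomials orthogonal on the unit circle and Krein systems. *International Mathematics Research Surveys*, 2006:54517.

Ito, M., Saito, A., and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan, Part III*, 72(9):56–64.

Kailath, T., Ljung, L., and Morf, M. (1978). Generalized Krein–Levinson equations for efficient calculation of Fredholm resolvents of nondisplacement kernels. In *Topics in Functional Analysis*, pages 169–184. Academic Press, New York.

Kraus, D. and Stefanucci, M. (2019). Classification of functional fragments by regularized linear classifiers with domain selection. *Biometrika*, 106:161–180. arXiv:1708.08257.

Krein, M. G. (1954). On a method of effective solution of an inverse boundary problem. *Doklady Akademii Nauk SSSR*, 94:987–990.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *The Annals of Mathematical Statistics*, 37:66–89.

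Tracy, C. A. and Widom, H. (1994). Fredholm determinants, differential equations and matrix models. *Communications in Mathematical Physics*, 163:33–72.

Van Campenhout, J. M. (1980). The arbitrary relation between probability of error and measurement subset. *Journal of the American Statistical Association*, 75:104–109.

Waghmare, K. G. and Panaretos, V. M. (2022). The completion of covariance kernels. *The Annals of Statistics*, 50:3281–3306.

Zakharov, V. E. (1998). Description of the $n$-orthogonal curvilinear coordinate systems and Hamiltonian integrable systems of hydrodynamic type, I. *Duke Mathematical Journal*, 94:103–139.
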